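# Improper Reinforcement Learning with Minimax Guarantees: From Mixtures of Controllers to Arbitrary Randomized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is handed $M$ controllers for an unknown Markov decision process with $A$ actions and horizon $H$, and must come within $\varepsilon$ of their best randomized mixture. We show that, with no assumption on the dynamics or the number of states, the minimax number of episodes is $W^{\Theta(1)}\log M/\varepsilon^2$, where
$$W=\min_{k\ge0}\binom{M+k-1}{k}\Big(\frac{k+A}{k+1}\Big)^H\le e^{2\sqrt{AH\log M}} .$$
A natural policy gradient method has regret of the corresponding order $\sqrt{W^{\Theta(1)}T\log M}$.

We then treat an arbitrary finite class $\Pi$ of randomized policies over a fixed action set. Apart from the usual factor $\log|\Pi|$, its sample complexity is polynomially equivalent to one combinatorial quantity, the number of leaves in a certain decision tree. This determines which classes can be learnt with polynomially many episodes. It also shows that exponential dependence on the horizon can be avoided exactly when the class is online learnable.

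## 1 Introduction

A control problem seldom starts from nothing. Several reasonable controllers are usually available, designed by hand or trained on approximate models, and one would like to combine them after a few trials on the real system.

Zaki, Mohan, Gopalan and Mannor [1] proposed following, at every step, a controller drawn from a fixed distribution, and learning that distribution. Such a mixture can stabilize a system that none of its constituents stabilizes. Their aim was a guarantee in which the number of controllers replaces the number of states. Their $O(1/t)$ bound, however, uses exact gradients, assumes a sign condition on advantages and the positivity of a constant that depends on the iterates, and contains a factor $\|1/\mu\|_\infty\ge|\mathcal S|$. They left open both learning from sampled trajectories in general MDPs and mixing rules that depend on the state.

We address the question underlying both problems: *how many episodes does it take to compete with a class of randomized policies when nothing is known about the MDP?*

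**Overview of the approach.** We regard an episode as a noisy channel whose input is a policy and whose output is a string of actions. If $J$ policies can be told apart from one string, the environment can hide a reward for one of them, and learning takes $J/\varepsilon^2$ episodes. If few can be told apart, we build a single exploration policy whose trajectories serve to evaluate the whole class. The work lies in making these two counts agree.

**Our Contributions.**

1. We determine the sample complexity of learning the best mixture for all $M$, $A$, $H$ and small $\varepsilon$, up to a universal constant in the exponent of $W$ (Theorem 5.1). With two actions it is subexponential in $H$ even for $2^{o(H)}$ controllers. No bound polynomial in both $M$ and $H$ is possible.
2. We give a gradient-based algorithm with $\sqrt T$ regret against the globally best mixture, even when the MDP changes between episodes.
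3. We find the exact exponent $(M-1)/2$ when $M\le\sqrt{AH}$ (Theorem 5.3), and treat the discounted problem of [1] (Theorem 5.4).
4. For any fixed action set, we characterize the sample complexity of every finite class of randomized policies up to polynomial factors (Theorem 5.5). This covers state-dependent mixing rules.

### 1.1 Related Work

*Mixtures of controllers.* The study in [1] was continued with actor-critic methods in [2]. Optimization over convex hulls of policies also appears in [3, 4]. It is NP-hard even for a known MDP [3]. To our knowledge, its minimax sample complexity was unknown.

*Agnostic policy learning.* Uniform exploration costs about $A^H\log|\Pi|/\varepsilon^2$ episodes [5]. For deterministic classes, Jia et al. [6] introduced the spanning capacity, and Li et al. [7] found the worst-case cost among classes of a given capacity. We treat randomized policies, and characterize each class individually. Other guarantees assume gradient domination [8] or exploratory resets. In particular, Li [9] obtains the rate $e^{\Theta(\sqrt H)}$ from resets, realizability and pushforward coverage. We assume none of these.

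*Reusing trajectories.* Peshkin and Mukherjee [10] connected the choice of a sampling policy to prediction under logarithmic loss. Regret bounds in terms of the overlap between policies are given in [11, 12, 13]. Our Algorithm 1 is EXP4 [14], analyzed as in [11, 13]. What we add is the class it runs on and the calculation of the overlap.

*Statistics and coding.* The change of regime at $M=\sqrt H$ parallels Tsybakov's rates of convex aggregation [15]. The exponent $(M-1)/2$ is familiar from universal portfolios [16]. Sequential entropy bounds for logarithmic loss are proved in [17, 18], and we take the square-root scale from [18]. We also use Maurey's sampling argument [19], finite exchangeability [20], version-space potentials [21, 22], noisy evaluation of conjunctions [23], and sequential decoding of tree codes [24, 25].

## 2 Motivating Examples

The two examples below are informal and are not used in the proofs.

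### 2.1 Tuning a Duty Cycle

A server has two controllers, each of which always serves one of two queues. A bonus is paid if the share of slots given to the first queue is within $1/\sqrt H$ of an unknown target. There are about $\sqrt H$ distinguishable targets, and far from the right one the value is nearly flat. The learner must therefore search, at a cost of about $\sqrt H/\varepsilon^2$ episodes.

### 2.2 Many Controllers Behind One Switch

Now let $M$ be huge while there are still only two actions. Specifying an equal mixture of $k$ controllers takes about $k\log M$ nats. Each member shifts an action probability by only $1/k$, so one step reveals about $1/k$ nats about the mixture. The two amounts balance when $k\log M\approx H/k$. This suggests that $e^{\Theta(\sqrt{H\log M})}$ mixtures are distinguishable, far fewer than the $2^H$ action strings.

## 3 Problem Statement and Notation

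We consider finite MDPs with $A\ge2$ actions. An episode has $H$ steps and a random return $R\in[0,1]$. A policy $\sigma$ may be randomized and history-dependent, and its value is $V(\sigma)=\mathbb E^\sigma R$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants, which may differ between occurrences.

**Mixtures.** The controllers $K_1,\dots,K_M$ are black boxes. At step $h$ the learner calls each of them at the current state and receives recommendations $b_h(m)\sim K_m(s_h,\cdot)$, which we record in the trajectory $\tau$. For a distribution $p$ on $[M]$, the mixture $\pi_p$ draws a fresh $m\sim p$ at every step and plays $b_h(m)$.

We assume $A\le M$. Our algorithms only play recommended actions, so for larger action sets all results on mixtures hold with $A$ replaced by $M$.

**General classes.** A class $\Pi$ is a known set of maps $x\mapsto\pi(\cdot|x)$ from observations to action distributions. The unknown MDP attaches an observation $x(s)$ to each state, and several states may share one. The learner sees both $s$ and $x(s)$.

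**Sample complexity.** $N(\Pi,H,\varepsilon)$ is the least number of episodes after which some learner, in every MDP, outputs with probability at least $3/4$ a policy of value at least $\max_{\pi\in\Pi}V(\pi)-\varepsilon$. The output need not belong to $\Pi$. We define $N(M,A,H,\varepsilon)$ in the same way for mixtures, taking the worst case over the controllers as well.

**Likelihoods.** Let $\sigma(\tau)$ be the probability that $\sigma$ outputs the actions of $\tau$ when fed the rest of $\tau$. The trajectory has law $\sigma(\tau)\,\nu(d\tau)$, where the measure $\nu$ does not depend on $\sigma$. Thus $\int\sigma\,d\nu=1$ and $V(\sigma)=\int R\sigma\,d\nu$. For mixtures,
$$\pi_p(\tau)=\prod_{h=1}^Hp(G_h),\qquad G_h=\{m:b_h(m)=a_h\}.$$

**Contrast with a fixed state space.** In [6, 7] the state space is fixed together with the class. Our upper bounds apply in that model too. Our lower bounds use states that carry more information than the policies read.

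## 4 Improper Learning using Gradients

The map $p\mapsto V(\pi_p)$ is not concave [1]. We therefore move to a different class, over which the objective is linear.

An *urn* $u$ is a multiset of $H^2$ controllers. The policy $\sigma_u$ draws one controller per step from $u$ *without replacement* and follows it. Let $\mathcal U$ be the set of urns, and put
$$\Lambda=\log|\mathcal U|\le\min\{H^2\log M,\ (M-1)\log(H^2+1)\}.$$

**Lemma 4.1.** *Every likelihood $\pi_p(\cdot)$ is a convex combination of the likelihoods $\sigma_u(\cdot)$. Conversely, for every urn $u$ there is a $p$ with $\sigma_u(\cdot)\le2\pi_p(\cdot)$.*

So the best urn is at least as good as the best mixture, and urns are hardly more difficult to explore.

> **Algorithm 1: Urn Policy Gradient**
>
> **Input:** learning rate $\eta>0$. Set $\theta_1=0\in\mathbb R^{\mathcal U}$.
>
> For episodes $t=1,\dots,T$:
> 1. Draw $u_t\sim\xi_t=\operatorname{softmax}(\theta_t)$.
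> 2. Run $\sigma_{u_t}$, and observe $\tau_t$ and $R_t$.
> 3. For each urn $u$, set $\hat\ell_t(u)=(1-R_t)\,\sigma_u(\tau_t)\big/\sum_v\xi_t(v)\sigma_v(\tau_t)$.
> 4. Update $\theta_{t+1}=\theta_t-\eta\hat\ell_t$.

**Note 1.** The vector $-\hat\ell_t$ is an unbiased estimate of $(V(\sigma_u)-1)_u$, which is a natural gradient of the value in the parameters $\theta$.

## 5 Theoretical Results

### 5.1 Guarantees for Mixtures of Controllers

Define
$$W=W(H)=\min_{k\in\{0,1,\dots\}}W_k,\qquad W_k=\binom{M+k-1}{k}\Big(\frac{k+A}{k+1}\Big)^H .$$

**Theorem 5.1 (Minimax rate for mixtures).** *For all $2\le A\le M$, $H\ge1$ and $\varepsilon\le1/64$,*
$$c\,W^{c}\,\frac{\log M}{\varepsilon^2}\ \le\ N(M,A,H,\varepsilon)\ \le\ C\,\frac{W\Lambda}{\varepsilon^2}\ \le\ C\,W^3\,\frac{\log M}{\varepsilon^2}.$$
*The upper bound is attained by a learner that outputs a mixture.*

*With $\eta=\sqrt{\Lambda/(WT)}$, Algorithm 1 has expected regret at most $2\sqrt{W\Lambda T}$ against the best fixed mixture, on any sequence of $T$ MDPs chosen in advance. Every algorithm has expected regret at least $c\min\{T,\sqrt{W^cT\log M}\}$ on some fixed MDP.*

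For two actions, $W$ behaves as follows.

| Number of controllers | $\log W$ |
|---|---|
| $M\le\sqrt H$ | $\Theta\big(M\log(eH/M^2)\big)$ |
| $\sqrt H\le M\le2^H$ | $\Theta\big(\sqrt{H\log(eM^2/H)}\big)$ |
| $M\ge2^H$ | $H\log2$ |

In particular, $M=H$ controllers already require $e^{\Omega(\sqrt{H\log H})}$ episodes.

*Proof sketch.* Let $q_k$ be the following policy. It draws a uniformly random multiset of $k$ controllers, called the committee, and keeps it for the whole episode. At each step it plays each recommended action with probability proportional to one plus the number of committee members recommending it.

**Lemma 5.2 (One policy covers all mixtures).** *For all $k$, $p$ and $\tau$, we have $\pi_p(\tau)\le W_k\,q_k(\tau)$.*

The upper bounds follow by importance sampling. For the lower bounds we construct a code with $W^{c}$ mixtures as its codewords. Appendices B and C give the details. ∎

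**Theorem 5.3 (Few controllers).** *If in addition $M^2\le AH$, then*
$$\Big(\frac{cAH}{M^2}\Big)^{\frac{M-1}2}\frac1{\varepsilon^2}\ \le\ N(M,A,H,\varepsilon)\ \le\ \Big(\frac{CAH}{M^2}\Big)^{\frac{M-1}2}\frac{\log(2H)}{\varepsilon^2}.$$

For the discounted problem, let $r_h\in[0,1]$ and $V=(1-\gamma)\,\mathbb E\sum_{h\ge1}\gamma^{h-1}r_h$. The learner chooses when each episode ends. Let $N_\gamma$ be the corresponding number of episodes, and put
$$\Phi_b=\max\{\gamma^{2(h-1)}W(h)^b:\ h\ge1,\ \gamma^{h-1}\ge\sqrt\varepsilon\}.$$

**Theorem 5.4 (Discounted rewards).** *For $\varepsilon\le2^{-12}$,*
$$c\,\Phi_c\frac{\log M}{\varepsilon^2}\le N_\gamma\le C\,\Phi_C\frac{\log M}{\varepsilon^2}.$$
*In particular, $N_\gamma\le M^{CA/(1-\gamma)}/\varepsilon^2$.*

**Note 2.** For fixed $\gamma$ and $A$, the cost is thus polynomial in $M$ and independent of the number of states. This is the kind of guarantee sought in [1], and it needs neither a gradient oracle nor a mismatch coefficient.

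### 5.2 Guarantees for Arbitrary Policy Classes

A *gap tree* for $\Pi$ is a finite binary tree, not necessarily balanced, in which every internal node has two children. Each leaf is labelled by a policy in $\Pi$. Each internal node is labelled by a tuple $(x,a,y,\alpha)$ with $\alpha>0$, such that
$$\sqrt{\pi(a|x)}\le y\ \text{ for the leaves on its left},\qquad\sqrt{\pi(a|x)}\ge y+\alpha\ \text{ for the leaves on its right}.$$
The node has *gap* $\alpha$ and *cost* $\alpha^{-2}$, roughly the number of steps needed to tell its two sides apart. The cost of a leaf is the total cost of its ancestors. Define
$$L_H(\Pi)=\text{the largest number of leaves of a gap tree whose leaves all cost at most }H .$$

**Theorem 5.5 (Characterization).** *Let $\Pi$ be finite, $L=L_H(\Pi)$ and $\varepsilon\le1/64$. Then*
$$N(\Pi,H,\varepsilon)\le(2L)^{CA}\,\frac{\log(2|\Pi|)}{\varepsilon^2},\qquad\text{and if }L\ge C,\qquad N(\Pi,H,\varepsilon)\ge\frac{c\,L^c}{\varepsilon^2}.$$
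*The upper bound is attained by a learner that uses one exploration policy, fixed in advance, and outputs a member of $\Pi$.*

Let $d(\alpha)$ be the supremum of the depths of complete gap trees with all gaps equal to $\alpha$. This is the sequential fat-shattering dimension of the functions $\sqrt{\pi(a|x)}$. It is finite at all scales exactly when the same holds for the functions $\pi(a|x)$, which is equivalent to their online learnability under absolute loss [22].

**Corollary 5.6.** *Fix $A$, $\varepsilon\le1/64$ and a possibly infinite class $\Pi$. Let $\kappa_H$ be the supremum of $N(\Pi_0,H,\varepsilon)/\log(2|\Pi_0|)$ over finite nonempty $\Pi_0\subseteq\Pi$.*

1. *$\kappa_H$ is polynomially bounded in $H$ if and only if $L_H(\Pi)$ is.*
2. *If $d(\alpha)<\infty$ for every $\alpha>0$, then $\kappa_H\le e^{o(H)}$. Otherwise $\kappa_H\ge e^{\Omega(H)}$.*

**Analytical Novelties.** The direct arguments lose a logarithmic factor in the exponent on each side, which would be too much for either part of the corollary. Appendix E removes both losses.

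- A sequential cover pays $\log H$ to specify the time of each correction. Our explorer instead checks each scale $\alpha$ at random times, with frequency proportional to $\alpha^2$, and guesses the outcome using a weighted count of leaves.
- Descending a noisy tree by repetition pays a logarithm at each node, since a policy may behave arbitrarily after one wrong turn. We keep only a random subtree, in which wrong turns soon become visible.

## 6 Conclusion and Discussion

The cost of policy search in an unknown MDP is governed by the number of policies that one episode can distinguish. We computed this number for mixtures and gave a combinatorial description of it for every class.

The results have several limits. Outside Theorem 5.3, the upper and lower exponents agree only up to constants, which we have not optimized. In Theorem 5.5 their ratio grows with $A$, and the factor $\log|\Pi|$ is not claimed to be necessary for every class. Our algorithms are not computationally efficient. They also restart the system between episodes, so stabilization along a single trajectory is not covered.

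## A Glossary of Symbols

1. $M,A,H$: numbers of controllers, actions and steps.
2. $\pi_p,\sigma_u,q_k$: mixture, urn and committee policies.
3. $G_h$: the controllers that recommended the action played at step $h$.
4. $W$: the likelihood-ratio bound for mixtures.
5. $\Lambda$: the logarithm of the number of urns.
6. $L_H(\Pi)$: the largest number of leaves of a gap tree of cost at most $H$.

## B Upper Bounds for Mixtures

### B.1 Proofs of Lemmas 4.1 and 5.2

*Proof of Lemma 4.1.* Fill an urn with $H^2$ independent draws from $p$. Sampling from it without replacement gives independent draws from $p$, which proves the first claim.

For the second, let $p$ be the empirical distribution of $u$. Then $\pi_p$ samples positions of $u$ with replacement. These positions are distinct with probability at least $1-\binom H2/H^2\ge1/2$, and conditionally on this event the policy is $\sigma_u$. ∎

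*Proof of Lemma 5.2.* Fix $\tau$ with $\pi_p(\tau)>0$. Let $z$ be a committee of $k$ independent draws from $p$, and let $z(G)$ count its members in $G$. Then $z(G_h)\sim\mathrm{Bin}(k,p(G_h))$, so
$$\mathbb E\frac1{1+z(G_h)}=\frac{1-(1-p(G_h))^{k+1}}{(k+1)p(G_h)}\le\frac1{(k+1)p(G_h)}.$$
By Jensen's inequality, $\mathbb E\log(1+z(G_h))\ge\log((k+1)p(G_h))$. Summing over $h$ shows that some committee satisfies
$$\prod_h(1+z(G_h))\ge(k+1)^H\pi_p(\tau).$$
The policy $q_k$ picks this committee with probability $\binom{M+k-1}k^{-1}$. It then plays $a_h$ with probability at least $(1+z(G_h))/(k+A)$. Multiplying gives the claim. ∎

### B.2 Upper bounds in Theorem 5.1

By the two lemmas, there is a policy $q$ with $\sigma_u\le2Wq$ for all $u$.

**Sample complexity.** Run $q$ for $n$ episodes and set
$$\hat V(\sigma)=\frac1n\sum_{t=1}^nR_t\frac{\sigma(\tau_t)}{q(\tau_t)}.$$
For an urn, the summands lie in $[0,2W]$, have mean $V(\sigma_u)$ and have variance at most $2W$. By Bernstein's inequality and a union bound, for $\zeta\le1$ all urns are estimated within $\zeta$ with probability at least $1-\delta$ once
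$$n\ge6W\zeta^{-2}\big(\Lambda+\log(2/\delta)\big).\tag{1}$$
Both $V$ and $\hat V$ are linear in the likelihood, so by Lemma 4.1 the same accuracy holds for every mixture. Take $\zeta=\varepsilon/2$ and output a maximizer of $\hat V(\pi_p)$.

The last inequality in the theorem holds because $W_k\ge(k+1)(1+\frac1{k+1})^H\ge H$ for all $k$.

**Regret.** Since $\hat\ell_t\ge0$, the usual bound for exponential weights gives, for each $u$,
$$\sum_t\langle\xi_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(u)\le\frac\Lambda\eta+\frac\eta2\sum_t\sum_v\xi_t(v)\hat\ell_t(v)^2 .$$
Given the past, $\tau_t$ has law $\sum_v\xi_t(v)\sigma_v\,d\nu_t$. Hence $\hat\ell_t(u)$ has conditional mean $1-V_t(\sigma_u)$, and the conditional mean of $\sum_v\xi_t(v)\hat\ell_t(v)^2$ is at most
$$\int\frac{\sum_v\xi_t(v)\sigma_v^2}{\sum_v\xi_t(v)\sigma_v}\,d\nu_t\le\int\max_v\sigma_v\,d\nu_t\le2W\int q\,d\nu_t=2W .$$
The expected regret against each urn is thus at most $\Lambda/\eta+\eta WT=2\sqrt{W\Lambda T}$. Lemma 4.1 extends this to every mixture. ∎

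### B.3 Upper bound in Theorem 5.3

By the argument of B.2 and the second bound on $\Lambda$, it suffices to find a policy $q$ with $\pi_p\le(CAH/M^2)^{(M-1)/2}q$ for all $p$. We use committees whose multiplicities $z_m$ are perfect squares.

Put $k=AH/M\ge M$ and $s=M/k\le1$. The policy $q$ draws its committee as follows, and then plays by the same rule as $q_k$.

- Choose $m^*\in[M]$ uniformly, and choose $z_{m^*}$ uniformly among the powers of $4$ in $[k/M,4k]$. There are at most $2M$ of these.
- Draw the other multiplicities independently, with $\mathbb P(z_m=j^2)\propto e^{-sj^2}$ for $j\ge0$. The normalizing sum is at most $2/\sqrt s$.

Given $p$, let $m^*$ maximize $p_m$. Choose $k'\in[k,4k)$ so that $k'p_{m^*}$ is a power of $4$. Obtain $z$ by rounding each $k'p_m$, independently and without bias, to one of the two neighbouring squares.

Any law on $\{j^2,(j+1)^2\}$ with mean $\mu$ has variance $\mu-(\mu-j(j+1))^2\le\mu$. Let $X=z(G)$, and let $\mu(t)$ be its mean after tilting by $e^{-tX}$. Tilting preserves independence and supports, so $\mu'(t)\ge-\mu(t)$. Therefore $\mathbb Ee^{-tX}\le\exp(-\mu(0)(1-e^{-t}))$, and
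$$\mathbb E\frac1{1+X}=\int_0^\infty e^{-t}\,\mathbb Ee^{-tX}\,dt\le\frac1{k'p(G)}.$$
Jensen's inequality gives $\mathbb E\log(1+z(G_h))\ge\log(k'p(G_h))$ and $\mathbb E\log(z([M])+A)\le\log(k'+A)$. Bound $q(\tau)$ below by the contribution of the single committee $z$, and average the logarithm over the rounding:
$$\log\frac{\pi_p(\tau)}{q(\tau)}\le\log(2M^2)+4sk+(M-1)\log\frac2{\sqrt s}+\frac{AH}k .$$
Since $sk=AH/k=M$ and $1/s=AH/M^2$, the claim follows. ∎

## C Lower Bounds for Mixtures

### C.1 Hiding a reward

A *layout* assigns an observation to every action string of length less than $H$. For mixtures, the observation is the vector of recommendations. A *$(J,\beta)$-needle* is a layout together with a random pair $(\pi,D)$, where $\pi$ is in the class and $D\subseteq[A]^H$, such that:

- for every realization of $(\pi,D)$, the policy $\pi$ produces a string in $D$ with probability at least $\beta$;
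- every fixed string belongs to $D$ with probability at most $1/J$.

For example, $J$ policies with disjoint decoding sets, each hit with probability at least $\beta$, give such a needle.

**Lemma C.1.** *Suppose there is a $(J,\beta)$-needle with $\beta\ge1/2$ and $\beta J\ge2$. Let $d=1$ or, if the needle consists of mixtures of $M_0$ controllers, let $d\ge1$ be any integer with $M_0^d\le M$. If $\varepsilon\le1/64$ and $n\le2^{-17}dJ/\varepsilon^2$, there is a random MDP on which every learner using $n$ episodes has success probability below $3/4$ and expected suboptimality at least $3\varepsilon$.*

*Proof.* Draw $d$ independent pairs $(\pi_i,D_i)$. An episode starts in a uniformly random copy $i$ of the layout, and the state records $i$ and the actions so far. The only reward comes at the end. It is Bernoulli with mean $\frac12+\Delta\mathbf 1\{a_{1:H}\in D_i\}$, where $\Delta=16\varepsilon$.

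If $d>1$, index the controllers by $[M_0]^d$ and let $(m_1,\dots,m_d)$ act as $m_i$ in copy $i$. A product mixture then acts as $\pi_i$ in every copy $i$. In all cases the best value in the class is at least $\frac12+\beta\Delta$.

Let $Y_i$ be the probability that the output policy hits $D_i$ in copy $i$, and let $Y$ be the average of the $Y_i$. Let $\mathbb P$ be the joint law of the pairs, the data and the output. Let $\mathbb P_i$ be this law when the bonus in copy $i$ is removed.

Under $\mathbb P_i$, the set $D_i$ is independent of the data and the output. Hence $\mathbb E_iY_i\le1/J$, and by the chain rule
$$\mathrm{KL}(\mathbb P_i\|\mathbb P)\le\frac n{dJ}\,\mathrm{kl}\big(\tfrac12,\tfrac12+\Delta\big)\le\frac{4\Delta^2n}{dJ}\le2^{-7}.$$
Pinsker's inequality gives $\mathbb EY\le1/J+1/16\le5\beta/8$.

The suboptimality is at least $\Delta(\beta-Y)$, whose mean is at least $3\varepsilon$. Success requires $Y\ge\beta-1/16\ge7\beta/8$, which has probability at most $5/7$ by Markov's inequality. ∎

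### C.2 Codes made of mixtures

Write $f(k)=\log\binom{M+k-1}k$ and $g(k)=H\log(1+\frac{A-1}k)$, so that $\log W_k=f(k)+g(k+1)$.

**Lemma C.2.** *There is a $(J,\frac12)$-needle of mixtures of $M$ controllers with $J\ge W^{1/192}/8$.*

*Proof.* Let $k\ge1$ be least with $f(k)\ge g(k+1)$. Then $\log W\le2f(k)$, and also $\log W\le f(k-1)+g(k)\le2g(k)$. Thus
$$\psi:=\tfrac12\log W\le\min\{f(k),g(k)\}.$$
We use the bound $f(k)\le\min\{k\log\frac{e(M+k)}k,\ M\log\frac{e(M+k)}M\}$. If $k\le M/2$ and $m=\lfloor M/k\rfloor$, it gives $f(k)\le4k\log m$.

**Case 1: $k\le A/2$.** Let $m=\lfloor M/k\rfloor$, $a=\lfloor A/k\rfloor\ge2$ and $r=\lfloor\log m/\log a\rfloor\ge1$. Use controllers $(i,z)\in[k]\times[a]^r$ and actions in $[k]\times[a]$. At step $h$, controller $(i,z)$ recommends $(i,z_{h\bmod r})$.

Draw a uniform array $Z\in[a]^{k\times r}$, and let $p$ be uniform on the $k$ controllers $(i,Z_i)$. Each step of $\pi_p$ reveals a random cell in the current column of $Z$. During the first $H'=\min\{H,\lceil k/2\rceil r\}$ steps, this cell is new with conditional probability at least $1/2$. So at least $H'/2$ distinct cells are revealed with probability at least $1/2$.

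Let $D$ consist of the strings that agree with $Z$ and reveal at least $H'/2$ cells. A fixed string lies in $D$ with probability at most $a^{-H'/2}$. Since $g(k)\le2H\log a$,
$$\log J=\tfrac12H'\log a\ge\tfrac12\min\{H\log a,\tfrac k4\log m\}\ge\psi/32 .$$

**Case 2: $k>A/2$.** We form $n$ disjoint groups of controllers. On each group we specify $m\ge2$ distributions $p^1,\dots,p^m$ and a random subset $S$.

- If $k\le M/2$, take $n=k$ groups of size $m=\lfloor M/k\rfloor$. The $p^j$ are the point masses, and $S$ is a uniformly random subset.
- If $k>M/2$, take $n=\lfloor M/2\rfloor$ pairs and $m=\lceil\sqrt{k/n}\rceil$. The set $S$ consists of the first member of the pair, and $p^j(S)=(j/m)^2$.

In both subcases,
$$\mathbb E\Big(\sqrt{p^j(S)}-\sqrt{p^{j'}(S)}\Big)^2\ge\frac n{4k}\quad(j\ne j'),\qquad f(k)\le12\,n\log m .$$
For the last inequality in the second subcase, use $M\le3n$ and $e(1+m^2/2)\le m^4$. Also $s:=\min\{n,A-1\}\ge(A-1)/2$.

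A Hamming ball of radius $n/4$ occupies at most a fraction $e^{-n\,\mathrm{kl}(3/4,1/m)}\le m^{-n/8}$ of $[m]^n$. Greedy selection therefore gives at least $m^{n/8}\ge e^{\psi/96}$ words with pairwise distances exceeding $n/4$. To a word $z$ we assign the mixture that gives group $i$ mass $1/n$, distributed as $p^{z_i}$.

Draw the layout independently at each step. Choose $s$ groups uniformly, give them distinct actions in $[A-1]$, and draw $S$ in each. Members of $S$ recommend their group's action, and all other controllers recommend action $A$. For distinct codewords, the one-step action laws $P,P'$ satisfy
$$\mathbb E\sum_a\big(\sqrt{P(a)}-\sqrt{P'(a)}\big)^2\ge\frac n4\cdot\frac sn\cdot\frac1n\cdot\frac n{4k}\ge\frac{A-1}{32k}.$$
The affinity $\sum_a\sqrt{P(a)P'(a)}$ is multiplicative over steps. Its expectation over $H$ steps is thus at most $e^{-H(A-1)/(64k)}\le e^{-\psi/64}$.

Keep $\lceil e^{\psi/96}/4\rceil$ codewords. The maximum-likelihood error of a codeword is at most the sum of its affinities with the others. Hence some layout has average error at most $1/4$, and at least half of the codewords have error at most $1/2$. Their decoding sets are disjoint, so $J\ge e^{\psi/96}/8$. ∎

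### C.3 Lower bounds in Theorem 5.1

We check that Lemma C.1 always applies with $dJ\ge cW^{1/200}\log M$.

1. Two controllers that disagree at the first step give a $(2,1)$-needle. With $d=\lfloor\log_2M\rfloor$ we get $dJ\ge\log M$. This suffices when $W$ is below any given constant.
2. If $M\ge A^H$, one controller for each action string gives an $(A^H,1)$-needle. With $d=\lfloor\log M/\log A^H\rfloor$ we get $dJ\ge\frac12A^{H/2}\log M\ge\frac12\sqrt W\log M$.
3. If $M<A^H$, then $W\ge M$. For large $W$, Lemma C.2 gives $J\ge4$ and $J\ge cW^{1/200}\log M$.

This proves the bound on $N$. For regret, output the policy used in a uniformly random episode, and apply Lemma C.1 with $\varepsilon=\min\{1/64,\sqrt{2^{-17}dJ/T}\}$. The regret is at least $3\varepsilon T$. ∎

**The size of $W$.** Since $f$ increases and $g$ decreases, every $k\ge1$ satisfies
$$\min\{f(k),g(k)\}\le\log W\le f(k)+g(k).$$
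Moreover, $f(k)$ is of order $\min(k,M)\log\big(e\max(k,M)/\min(k,M)\big)$. The first two rows of the table follow on taking $k=\lceil H/(M\log(eH/M^2))\rceil$ and $k=\lceil\sqrt{H/\log(eM^2/H)}\rceil$. The third row holds because $W_k\ge M$ for $k\ge1$. Finally, $k=\lfloor\sqrt{AH/\log M}\rfloor$ gives
$$\log W\le k\log M+\frac{AH}{k+1}\le2\sqrt{AH\log M}.\tag{2}$$

### C.4 Lower bound in Theorem 5.3

Let $j=M-1$. Probe the first $j$ controllers cyclically, $A-1$ at a time. Probed controllers recommend distinct actions in $[A-1]$, and all others recommend action $A$. Each of the first $j$ controllers is probed at least $n=\lfloor H(A-1)/j\rfloor\ge AH/(4M)$ times.

Draw $p_1,\dots,p_j$ independently and uniformly from $[0,1/j]$, and give the remaining mass to controller $M$. Let $X_i$ count how often controller $i$ is followed during its first $n$ probes. This is a function of the action string, with law $\mathrm{Bin}(n,p_i)$. Put $v=n/j\ge AH/(4M^2)$ and
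$$D=\Big\{\sum_{i\le j}(X_i-np_i)^2\le2jv\Big\}.$$
By Markov's inequality, $\pi_p$ hits $D$ with probability at least $1/2$.

The vector $(np_i)_i$ is uniform on $[0,v]^j$, and a ball of radius $\sqrt{2jv}$ has volume at most $(4\pi ev)^{j/2}$. So we have a needle with $J=(v/(4\pi e))^{j/2}$. If $J\ge4$, apply Lemma C.1. Otherwise the claim follows from item 1 of C.3 after decreasing $c$. ∎

## D Proof of Theorem 5.4

Call $h$ *admissible* if $\gamma^{h-1}\ge\sqrt\varepsilon$.

**Lower bound.** Take the hard instance of an admissible horizon $h$, and pay its final Bernoulli outcome at step $h$ and at every later step. All values are multiplied by $\gamma^{h-1}$. Apply Theorem 5.1 with accuracy $\varepsilon/\gamma^{h-1}\le1/64$.

**Upper bound.** Let $h_0$ be the largest admissible horizon. Steps after $3h_0$ contribute at most $\gamma^{3h_0}\le\varepsilon^{3/2}\le\varepsilon/4$.

For each $h\le3h_0$, use (1) to estimate $\mathbb E^{\pi_p}r_h$ for all $p$, with accuracy $\varepsilon/(8h^2\gamma^{h-1})$ and failure probability $1/(8h^2)$. No samples are needed if this accuracy exceeds $1$. With probability at least $3/4$, all discounted values are then known within $\varepsilon/2$.

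Since $h\le W(h)$, step $h$ uses at most $Ch^{-2}\gamma^{2(h-1)}W(h)^9\log M/\varepsilon^2$ episodes. The horizon $h'=\lceil h/3\rceil$ is admissible, and $W(h)\le W(h')^3$. The total is therefore at most $C\Phi_{27}\log M/\varepsilon^2$.

Finally, by (2),
$$\Phi_b\le\max_he^{-2(1-\gamma)(h-1)+2b\sqrt{Ah\log M}}\le e^2M^{b^2A/(2(1-\gamma))}.\qquad∎$$

## E Proofs for Arbitrary Policy Classes

### E.1 Upper bound in Theorem 5.5

**Step 1: a potential.** Put $\lambda=2\log(2L)/H$. For $\mathcal F\subseteq\Pi$, let $w(\mathcal F)$ be the supremum of
$$\sum_{\text{leaves}}e^{-\lambda\cdot\text{cost of the leaf}}$$
over gap trees for $\mathcal F$ whose internal nodes each cost at most $H/2$. Set $w(\emptyset)=0$. The function $w$ is finite and monotone, and it is at least $1$ on nonempty sets.

We claim that $w(\Pi)\le2L$. Cut such a tree at the first node of each path where the ancestors' total cost reaches $H/2$. Label each new leaf by any policy below it. The result is a gap tree of cost at most $H$, so it has at most $L$ leaves. An original leaf contributes at most $1$ to the sum, and a removed subtree contributes at most $e^{-\lambda H/2}w(\Pi)=w(\Pi)/(2L)$. Thus $w(\Pi)\le L+w(\Pi)/2$, as claimed.

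Suppose that $\mathcal F_1,\mathcal F_2\subseteq\mathcal F$ are separated by a gap $\alpha$ at some $(x,a)$, and that $\lambda/\alpha^2\le1/2$. Then $\alpha^{-2}\le H/2$. Joining their trees under a new root shows that
$$w(\mathcal F_1)+w(\mathcal F_2)\le(1+2\lambda/\alpha^2)\,w(\mathcal F).\tag{3}$$

**Step 2: splitting a class.** Fix a nonempty $\mathcal F$ and an observation $x$. Write $\bar w=w/w(\mathcal F)$ and $f_a(\pi)=\sqrt{\pi(a|x)}$. All sets below are subsets of $\mathcal F$.

Let $u_a$ be the largest value of $f_a$ on $\mathcal F$ with $\bar w\{f_a\ge u_a\}\ge1/2$. Put $\alpha_0=\sqrt{8\lambda}$. Then $\bar w\{f_a>u_a\}<1/2$, and (3) gives $\bar w\{f_a\le u_a-\alpha_0\}\le3/4$.

Inequality (3) needs a gap, whereas the explorer needs partitions. The next lemma supplies them.

**Lemma E.1.** *For each action $a$, each sign $\pm$ and each $\alpha\ge\alpha_0$, there is a partition $\mathcal F=I\cup O$ such that*
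$$O\supseteq\{\pm(f_a-u_a)>2\alpha\},\qquad\bar w(O)\le\tfrac34,\qquad\bar w(I)+\bar w(O)^{20}\le1+\lambda^2/\alpha^4 .$$

*Proof.* We treat the plus sign; the other is symmetric. Put $s_j=u_a+(2-2^{-j})\alpha$ and $\phi_j=\bar w\{f_a>s_j\}$, so that $\phi_0\le3/4$. Let $j\ge0$ be the first index with
$$\phi_j^{10}\le\lambda/\alpha^2\qquad\text{or}\qquad\phi_{j+1}\ge\phi_j^2 .$$
Until this happens, each term is smaller than the square of the previous one. So $j$ exists, and $\phi_j\le(3/4)^{2^j}$. Take $O=\{f_a>s_j\}$ and $I=\mathcal F\setminus O$. The first two properties hold, and the third is immediate if $\phi_j^{10}\le\lambda/\alpha^2$.

Otherwise, $I$ and $\{f_a>s_{j+1}\}$ are separated by the gap $\alpha'=2^{-j-1}\alpha$. Since $(3/4)^8<1/9$,
$$2\lambda/\alpha'^2+\phi_j^{20}\le(8\cdot4^j+1)\phi_j^{10}\le(8\cdot4^j+1)\,9^{-2^j}\phi_j^2\le\phi_j^2 .$$
So (3) applies, and it gives $\bar w(I)\le1+2\lambda/\alpha'^2-\phi_j^2\le1-\phi_j^{20}$. ∎

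**Step 3: one step of exploration.** Let $e$ range over the triples $(a,\pm,\alpha)$ with $\alpha\in\{\alpha_0,2\alpha_0,4\alpha_0,\dots\}$ and $\alpha\le1$. Let $(I_e,O_e)$ be the partition from the lemma, and put $\rho_e=\alpha^2/(4A)$. Summing geometric series gives
$$\sum_e\rho_e\le\tfrac23,\qquad\sum_e\rho_e\lambda^2/\alpha^4\le\lambda .$$

Let $\zeta(\pi)=\max_a|f_a(\pi)-u_a|$. Choose $\pi_0\in\mathcal F$ minimizing $\zeta$, and put $p_0=\pi_0(\cdot|x)$. Define a measure $Q$ on pairs (action, subclass) by adding up the following masses, for every action $b$:

| Pair | Mass |
|---|---|
| $(b,\mathcal F)$ | $(1-\sum_e\rho_e)\,p_0(b)+128\lambda$ |
| $(b,I_e)$ | $\rho_e\,\bar w(I_e)\,p_0(b)$ |
| $(b,O_e)$ | $\rho_e\,\bar w(O_e)^{20}/A$ |

By Lemma E.1, the total mass satisfies $Z\le1+129A\lambda$. Empty subclasses receive no mass.

Let $n=O(\log A)$ be the least integer with $(4/3)^{n-20}\ge6000A^3$. For $\pi\in\mathcal F$, define
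$$Q_\pi(b)=\sum_{\mathcal F'\ni\pi}Q(b,\mathcal F')\,\bar w(\mathcal F')^{-n}.$$
We claim that
$$Z\sum_b\frac{\pi(b|x)^2}{Q_\pi(b)}\le e^{641A\lambda}.\tag{4}$$

A triple $e$ contributes at least $\rho_ep_0(b)$ to $Q_\pi(b)$ if $\pi\in I_e$, and at least $6000A^2\rho_e$ if $\pi\in O_e$. Therefore
$$Q_\pi(b)\ge p_0(b)+128\lambda+5376A^2\sum_{e:\,\pi\in O_e}\rho_e .\tag{5}$$

We also need an elementary bound. If $|\sqrt{p(b)}-\sqrt{p_0(b)}|\le\eta$ for every $b$, where $p$ is a distribution, then
$$\sum_b\frac{p(b)^2}{p_0(b)+\eta^2}\le1+4A\eta^2 .\tag{6}$$
Indeed, each summand equals $2p-p_0-\eta^2+(p-p_0-\eta^2)^2/(p_0+\eta^2)$, and the last numerator is at most $(2\eta\sqrt{p_0}+\eta^2)^2\le5\eta^2(p_0+\eta^2)$.

By the choice of $\pi_0$, (6) applies to $p=\pi(\cdot|x)$ for any positive $\eta\ge2\zeta$, where $\zeta=\zeta(\pi)$. There are two cases.

- If $\zeta\le2\alpha_0$, take $\eta^2=128\lambda$. By (5) and (6), the sum in (4) is at most $1+512A\lambda$.
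- If $\zeta>2\alpha_0$, take $\eta=2\zeta\le2$. Some triple with $\zeta/4\le\alpha<\zeta/2$ has $\pi\in O_e$, and its weight is $\rho_e\ge\zeta^2/(64A)$. By (5),
$$Q_\pi(b)\ge p_0(b)+21A\eta^2\ge(1+4A\eta^2)(p_0(b)+\eta^2).$$
So the sum in (4) is at most $1$.

Together with the bound on $Z$, this proves (4).

**Step 4: the explorer.** The policy $q$ starts each episode with $\mathcal F_0=\Pi$. At step $h$ it draws $(a_h,\mathcal F_h)$ from the distribution $Q/Z$ built for $\mathcal F_{h-1}$ and $x(s_h)$, and plays $a_h$. Every action has positive probability.

Fix $\pi\in\Pi$. For a trajectory $\tau$, let $Y_h$ be the expectation, over the internal randomness of $q$ when fed the observations of $\tau$, of
$$\mathbf 1\{q\text{ outputs }a_1,\dots,a_h\text{ and }\pi\in\mathcal F_h\}\;w(\mathcal F_h)^{-n}.$$
Then $Y_0=w(\Pi)^{-n}$, and $Y_H\le q(\tau)$ because $w\ge1$.

The ratio $Y_h/Y_{h-1}$ is a convex combination of the numbers $Q_\pi(a_h)/Z$ over the possible sets $\mathcal F_{h-1}\ni\pi$, with weights that do not depend on $a_h$. By convexity of $t\mapsto1/t$ and (4), under $\pi$ the conditional mean of $\pi(a_h|x(s_h))\,Y_{h-1}/Y_h$, given the trajectory up to $s_h$, is at most $e^{641A\lambda}$. Hence, in every MDP,
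$$\mathbb E^\pi\frac{\pi(\tau)}{q(\tau)}\le w(\Pi)^ne^{641A\lambda H}\le(2L)^{n+1282A}.$$

Under $q$, the variable $R\,\pi(\tau)/q(\tau)$ thus has mean $V(\pi)$ and variance at most $(2L)^{CA}$. The median of $O(\log(2|\Pi|))$ batch means, each over $O((2L)^{CA}/\varepsilon^2)$ episodes, estimates all values within $\varepsilon/2$ with probability at least $3/4$. Output the policy with the largest estimate. ∎

### E.2 Lower bound in Theorem 5.5

Fix a gap tree with $L$ leaves, all of cost at most $H$. Put $B=4H/\log_6L$ and $\delta=2^{-26}$.

A *test* is a deterministic procedure that chooses each observation from the actions seen so far and eventually outputs a bit. Two sets of policies are *separable* if some test of at most $10B/\delta^2$ steps identifies the correct set with error at most $2\delta$, for every policy in either set.

**Step 1: testing a path.** Let $v'$ be a proper descendant of $v$. Suppose that the nodes on the path from $v$ to $v'$, excluding $v'$, cost at most $B$ in total. We show that the policies below $v'$ are separable from the other policies below $v$.

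A *vote* at a node $(x,a,y,\alpha)$ presents $x$ for $n=\lceil4/(\delta\alpha^2)\rceil\le5/(\delta\alpha^2)$ steps. It compares $\sqrt{\hat u}$ with $y+\alpha/2$, where $\hat u$ is the frequency of $a$. Since $\mathbb E(\sqrt{\hat u}-\sqrt{\pi(a|x)})^2\le1/n$, the vote errs with probability at most $\delta$ for every policy below that node.

Go through the nodes of the path in order. At each one, take votes until those for the direction of $v'$ outnumber those against. Accept if $v'$ is reached within $10B/\delta^2$ steps, and reject otherwise.

A policy below $v'$ needs at most two votes per node in expectation, hence at most $10B/\delta$ steps in expectation. It is rejected with probability at most $\delta$. Any other policy below $v$ leaves the path at some node, and passes that node with probability at most $\delta/(1-\delta)\le2\delta$.

**Step 2: balancing the tree.** A *test tree* is a complete binary tree with policies at its leaves, in which the two sides of every internal node are separable. Let the *rank* $r(v)$ be the largest depth of a test tree made of policies below $v$. We show that
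$$r(\text{root})\ge\tfrac12\log_6L-1.\tag{7}$$

Define the *exits* of an internal node $v$ as follows. If $v$ costs more than $B$, they are its two children. Otherwise they are the deepest nodes reachable from $v$ by paths of cost at most $B$.

In the second case, any $3^k$ exits of rank at least $r$ yield a test tree of depth $r+k$. This is clear for $k=0$. For $k\ge1$, take a deepest node $v'$ whose subtree contains at least $3^{k-1}$ of these exits. It contains at most $2\cdot3^{k-1}$ of them. By Step 1 it separates two groups of at least $3^{k-1}$ exits each, and we apply induction to both groups.

So fewer than $3^{r(v)-r+1}$ exits have rank $r$, and
$$\sum_{\text{exits }v'}6^{r(v')}\le\sum_{r=0}^{r(v)}3^{r(v)-r+1}6^r\le6^{r(v)+1}.$$
The bound $6^{r(v)+1}$ also holds in the first case, where there are only two exits.

Along any path, two consecutive moves from a node to an exit cost more than $B$ together. A path therefore has at most $2H/B+1$ such moves. Iterating the last display gives $L\le6^{r(\text{root})+2H/B+1}$, which is (7).

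**Step 3: a random subtree.** Put $b=21$ and $\ell=\lfloor\delta^2\log_6L/(80b)\rfloor$, and assume that $L$ is large enough that $\ell\ge3$. By (7) there is a test tree of depth $b\ell$. View it as a $2^b$-ary tree of depth $\ell$.

A *query* at a node runs $b$ successive tests and names a child. For a policy below that node, it errs with probability at most $2b\delta\le2^{-20}$. Policies are memoryless, so different queries have independent outcomes.

Starting at the root, let every retained internal node retain a uniformly random ordered pair of distinct children. The retained leaves have addresses $z\in\{0,1\}^\ell$ and labels $\pi_z$.

We decode by best-first search. Initially only the root is discovered, with score $0$. Repeatedly take the discovered, unqueried node of highest score, breaking ties by a fixed rule. If it is a leaf, output it. Otherwise query it and discover its two retained children. A child receives its parent's score plus one if the query named it, and its parent's score minus one otherwise.

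Fix $z$, let $\pi_z$ generate the actions, and draw the answers to all possible queries in advance. Call a retained internal node *bad* if either

- it lies on the path to $z$ and its answer is wrong, or
- it lies off this path and its answer is a retained child.

Condition on the pairs retained along the path to $z$, which determine $\pi_z$. Then reveal the remaining randomness node by node from the top. Each node is bad with conditional probability at most $2^{-20}$. Off the path, this holds because the node's answer is independent of its retained pair and $2/2^b=2^{-20}$. So any $j$ specified addresses are all bad with probability at most $2^{-20j}$.

Let $v_0,\dots,v_\ell$ be the path to $z$. Let $v$ be a node off the path, lying $n\ge1$ levels below its last ancestor $v_i$ on the path. If the search takes $v$, then at that moment some $v_{i+m}$ with $m\ge1$ is waiting, and its score is no larger than that of $v$.

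Consider the $n+m$ edges from $v_i$ to these two nodes. The number of $+1$ edges towards $v$ plus the number of $-1$ edges towards $v_{i+m}$ is then at least $(n+m)/2$. Each such edge leaves a bad node, so at least $(n+m)/4$ of the $n+m-1$ nodes concerned are bad. This has probability at most $2^{n+m}2^{-5(n+m)}=16^{-(n+m)}$.

For each $i$ and $n$ there are $2^{n-1}$ such nodes $v$, and
$$\sum_{n,m\ge1}2^{n-1}16^{-(n+m)}=\frac1{210}.$$
The expected number of wrong nodes taken is therefore at most $\ell/210$. A wrong leaf has $n=\ell-i$, so the probability of taking any wrong leaf is at most $1/210$. With probability at least $1-2/210$, the search thus outputs $z$ within $2\ell$ queries. These take at most $20b\ell B/\delta^2\le H$ steps.

**Step 4: the needle.** By averaging, some fixed subtree has success probability at least $3/4$ for a uniform $z$. At least half of the addresses then succeed with probability at least $1/2$.

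For this subtree the search is a deterministic function of the actions. Stopped after $H$ steps, and padded with arbitrary observations if it ends earlier, it defines a layout with disjoint decoding sets. We obtain a $(2^{\ell-1},\frac12)$-needle. Lemma C.1 gives $N\ge2^{\ell-18}/\varepsilon^2\ge cL^c/\varepsilon^2$. ∎

### E.3 Proof of Corollary 5.6

Apply the upper bound of Theorem 5.5 to every finite subclass, and the lower bound to the set of leaves of an optimal tree. With $L=L_H(\Pi)$, this gives $\kappa_H\le(2L)^{CA}/\varepsilon^2$, and $\kappa_H\ge cL^c/\log(2L)$ when $L\ge C$. Part 1 follows.

Part 2 follows from the bounds
$$2^{\min\{d(\alpha),\lfloor H\alpha^2\rfloor\}}\le L_H(\Pi)\le2^{H\alpha^2}(H+1)^{d(\alpha)},$$
valid for every $\alpha>0$. The lower bound comes from truncating a complete gap tree.

For the upper bound, note that a path contains at most $H\alpha^2$ nodes of gap below $\alpha$. Replace each such node by one of its two subtrees, chosen at random. Every leaf survives with probability at least $2^{-H\alpha^2}$. The remaining tree has depth at most $H$, since every node costs at least $1$. It contains no subdivided complete binary tree of depth $d(\alpha)+1$. By induction on the depth, such a tree has at most $\sum_{i\le d(\alpha)}\binom Hi\le(H+1)^{d(\alpha)}$ leaves. ∎
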